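# SELF-CONCORDANT SPECTRAL BARRIERS FOR GEODESICALLY CONVEX SYMMETRIC CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma(x,y)$ be the vector of logarithms of the generalized eigenvalues of two interior points of a symmetric cone. We prove that every smooth, permutation-invariant, self-concordant function of $\sigma(x,y)$ becomes self-concordant in the Riemannian sense, jointly in $x$ and $y$, after adding a squared distance and multiplying by an absolute constant. One squared distance suffices for any number of such functions. Given a start near the central path, this yields interior-point methods for problems involving invariant Finsler distances and matrix posynomial inequalities. For the geometric median and the minimum enclosing ball of $m$ points of diameter $R$, an explicit start gives accuracy $\varepsilon\le1$ after $O\big((\sqrt m+R)\log\frac{m(2+R)}{\varepsilon}\big)$ Newton steps, in every symmetric cone. We also prove that the squared distance is 16-self-concordant, which is optimal for nonpolyhedral cones. Hirai, Nieuwboer and Walter had conjectured the value 8.

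*Key words and phrases.* Interior-point methods, symmetric cone, Euclidean Jordan algebras, exponential convexity, geodesic convexity, self-concordance.

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra (EJA) of rank $r$, let $\mathcal K$ be its cone of squares, and put $\Omega=\operatorname{int}\mathcal K$. With $P$ the quadratic representation and $\lambda$ the eigenvalue map, define

$$\sigma(x,y):=\log\lambda\big(P(y^{-1/2})x\big)\in\mathbf R^r,\qquad x,y\in\Omega .$$

For matrices, these are the logarithms of the eigenvalues of $y^{-1}x$. The Hessian of $-\log\det$ makes $\Omega$ a Riemannian manifold with distance $d(x,y)=\|\sigma(x,y)\|_2$. Other symmetric gauge functions of $\sigma$ give invariant Finsler distances [2], such as Thompson's distance $\|\sigma\|_\infty$.

A *monomial* is a smooth map between the interiors of two symmetric cones that carries constant-speed geodesics to constant-speed geodesics. Examples are constants, projections onto a factor, cone automorphisms, $x^{-1}$ and $(\det x)^ay$, and for matrices $X\oplus Y$ and $X\otimes Y$.

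We consider geodesically convex symmetric cone optimization (GCSCO) in the form

$$(P)\qquad \min\{c(x,t):(x,t)\in\operatorname{cl}\mathcal D\},$$

where $c$ is affine along geodesics, for instance linear in $t$ and $\log\det x$. The set $\mathcal D\subseteq\Omega\times\mathbf R^n$ is given by $m$ constraints, each of one of the types

$$\big(\sigma(M_l(x),M_l'(x)),\,t\big)\in D_l, \tag{1.1}$$

$$A_l^*M_l(x)A_l\prec M_l'(x). \tag{1.2}$$

Here $M_l,M_l'$ are monomials. In (1.1), $D_l$ is an open convex set that is invariant under permutations of the entries of $\sigma$. In (1.2), the monomials take values in real or complex positive definite matrices, and $A_l$ is injective. By taking direct sums, (1.2) covers the matrix posynomial inequalities $\sum_hA_h^*M_h(x)A_h\prec M'(x)$ with positive definite left-hand side.

Problem (P) is generally not convex in the linear structure of $\mathcal V$. It includes geometric programming, geometric medians of positive definite matrices [7] and total variation models for matrix-valued images [19]. The geodesic convexity of many such models is discussed by Sra and Hosseini [16].

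Functions of $\sigma$ are central to the kernel function approach to interior-point methods (IPMs), developed by Peng et al. [14] and Bai et al. [1] and carried over to symmetric cones by Vieira [17]. Wang, El Ghami and Steihaug [18] applied it to convex quadratic problems. Their proximity measure is a symmetric function of $\sigma(x,\mu s^{-1})$, and the exponential convexity of the kernel says exactly that this function is convex. They name nonlinear symmetric cone optimization as the next goal. We study the nonlinear problems that exponential convexity singles out, and ask whether self-concordance also passes from the variables $\sigma$ to the cone.

In the linear structure, self-concordance of spectral functions has been studied by Peña and Sendov [13], following a conjecture of Tunçel, by Faybusovich and Tsuchiya [6], and by Coey et al. [3].

The closest work is that of Hirai [10] and of Hirai, Nieuwboer and Walter [11], who developed self-concordance and path-following on manifolds. In [11], the squared distance to a fixed positive definite matrix is shown to be 2-self-concordant and is conjectured to be 8-self-concordant. That paper treats scaling problems and minimum enclosing balls, and it treats geometric medians in constant curvature. Criscitiello et al. [4] show that negative curvature obstructs barriers with small parameter. Table 1 compares the iteration bounds.

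| Problem with $m$ distances | Bound in [11] | This paper |
|---|---|---|
| Minimum enclosing ball | $\sqrt m\,(1+R)$ | $\sqrt m+R$ |
| Geometric median | $\sqrt m\,(1+R)$, hyperbolic space | $\sqrt m+R$, every symmetric cone |
| Sum of distances between unknown or fixed points | — | $\sqrt m+R$ |
| The same problems with Finsler distances in rank $r$ | — | $\sqrt{mr}+R$ |

**Table 1.** Factors in front of the logarithm. Here $R$ bounds the Riemannian distance from the start to a solution. In the first two rows it is the diameter of the data.

Our main result, Theorem 2.2, transfers every smooth symmetric self-concordant function to a pair of points of $\Omega$, with a constant independent of the cone. Curvature produces error terms, but one squared distance absorbs those of all constraints at once. This is why $\sqrt m$ and $R$ enter additively.

Section 2 states the transfer theorem and derives the barriers for (P). Section 3 presents and analyzes the algorithm, and Section 4 contains closing remarks. The appendices prove the transfer theorem.

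## 2. Preliminaries

### 2.1. Riemannian analysis on symmetric cones

We use the following facts from [5]. Let $L(u)v=u\circ v$, $\langle u,v\rangle=\operatorname{tr}(u\circ v)$ and $|u|^2=\langle u,u\rangle$. The form $\langle u,v\circ w\rangle$ is symmetric and is bounded by $|u||v||w|$.

A Jordan frame $c_1,\dots,c_r$ gives the orthogonal Peirce decomposition $u=\sum_iu_ic_i+\sum_{i<j}u_{ij}$, with $u_{ij}=u_{ji}\in\mathcal V_{ij}$. For distinct $i,j,k$ we have $\mathcal V_{ij}\circ\mathcal V_{jk}\subseteq\mathcal V_{ik}$. Peirce spaces with disjoint index sets multiply to zero, and

$$z\circ u=\tfrac12\langle z,u\rangle(c_i+c_j),\qquad z,u\in\mathcal V_{ij}.$$

The metric of $\Omega$ at $x$ is $\langle P(x)^{-1}u,u\rangle$. Automorphisms of $\mathcal K$ preserve both the metric and $\sigma$. At the identity $e$, the covariant derivative of a vector field $Y$ is

$$\nabla_uY=DY(e)u-u\circ Y(e). \tag{2.1}$$

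The geodesics through $e$ are $\exp(\tau u)$, and parallel transport along them is $e^{\tau L(u)}$.

The manifold $\Omega$ is a simply connected symmetric space with curvature tensor $\operatorname{Rm}(u,v)=-[L(u),L(v)]$ at $e$. For $u=\sum u_ic_i$,

$$-\langle \operatorname{Rm}(u,v)v,u\rangle=\langle(L(u^2)-L(u)^2)v,v\rangle=\tfrac14\sum_{i<j}(u_i-u_j)^2|v_{ij}|^2 .$$

Hence its sectional curvatures lie in $[-\frac12,0]$, and it is a Hadamard manifold.

By a *barrier* we mean a $C^\infty$ function $F$ on an open geodesically convex subset of a Hadamard manifold, such that $\nabla^2F\succeq0$ and $F\to+\infty$ at every boundary point. Put $q_F(U):=\sqrt{\nabla^2F(U,U)}$. The barrier has *parameter* $\nu$ if $|dF(U)|\le\sqrt\nu\,q_F(U)$ for all $U$. Following [11], it is *$\alpha$-self-concordant* if

$$|\nabla^3F(W,U,U)|\le2\alpha^{-1/2}q_F(W)\,q_F(U)^2\quad\text{for all }U,W, \tag{2.2}$$

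where $\nabla^3F(W,\cdot,\cdot)=\nabla_W\nabla^2F$. *Self-concordant* means $\alpha=1$. In Euclidean space this is the usual notion [12].

**Lemma 2.1** ([11]; [12] in the Euclidean case). *Let $F$ be self-concordant with $\nabla^2F\succ0$. Let $v$ be a tangent vector at $p$, and put $\ell=q_F(v)$ and $\varphi(\tau)=F(\operatorname{Exp}_p\tau v)$. Let $\delta(p)$ be the norm of $dF$ dual to $q_F$.*

(i) *For $\tau\ge0$ in the domain of $\varphi$, one has $\varphi'(\tau)-\varphi'(0)\ge\tau\ell^2/(1+\tau\ell)$.*

(ii) *If $\ell<1$, then $\operatorname{Exp}_pv$ is in the domain of $F$. The Hessian there, transported to $p$, lies between $(1-\ell)^2$ and $(1-\ell)^{-2}$ times the Hessian at $p$.*

(iii) *If $\delta(p)<1$, the Newton step $p_+=\operatorname{Exp}_p(-(\nabla^2F)^{-1}dF)$ satisfies $\delta(p_+)\le\big(\delta(p)/(1-\delta(p))\big)^2$.*

Suppose that $\delta=\delta(p)<1$. By (i), $\varphi'(\tau)>0$ as soon as $\tau\ell>\delta/(1-\delta)$. Therefore $F$ has a minimizer $\operatorname{Exp}_pv$ with

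$$q_F(v)\le\delta/(1-\delta). \tag{2.3}$$

### 2.2. Properties of the spectral barrier functions

A function $f(\xi,t)$ on a subset of $\mathbf R^r\times\mathbf R^n$ is called *symmetric* if it and its domain are invariant under permutations of $\xi$. For a tangent vector $U$ to a product of cone interiors and $\mathbf R^n$, we write $|U|$ for the Riemannian length of its cone components.

**Theorem 2.2.** *There is an absolute constant $C_0\ge1$ with the following property. For every EJA of rank $r$ and every symmetric self-concordant function $f$, the function*

$$F(x,y,t):=f(\sigma(x,y),t)$$

*is a barrier on its domain in $\Omega\times\Omega\times\mathbf R^n$, and*

$$|\nabla^3F(W,U,U)|\le C_0\Big(q_F(W)q_F(U)^2+|W|\,q_F(U)^2+q_F(W)q_F(U)\,|U|\Big). \tag{2.4}$$

*If $f$ has parameter $\nu$, then so does $F$.*

*Proof.* The proof occupies Appendix B. □

Each term of (2.4) contains at least two factors $q_F$. This makes the inequality stable under arbitrary sums. The Riemannian lengths will be absorbed by a squared distance, whose optimal constant we now determine.

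**Theorem 2.3.** *Let $\mathcal M$ be a simply connected symmetric space with sectional curvatures in $[-k,0]$, where $k>0$. Put $E=\frac12d(\cdot,x^0)^2$. Then $q_E(U)\ge|U|$ and*

$$|\nabla^3E(W,U,U)|\le\sqrt k\;q_E(W)\,q_E(U)^2 .$$

*Thus $d(\cdot,x^0)^2$ is $8/k$-self-concordant. On $\Omega$ it is 16-self-concordant, and 16 cannot be increased unless $\mathcal K$ is polyhedral.*

*Proof.* In such a space $\nabla\operatorname{Rm}=0$, and the form $S(a\wedge b,a'\wedge b')=-\langle\operatorname{Rm}(a,b)b',a'\rangle$ is positive semidefinite on bivectors [9]. Its seminorm satisfies $|a\wedge b|_S\le\sqrt k\,|a\wedge b|$.

Let $\gamma:[0,1]\to\mathcal M$ be the geodesic from $x^0$ to $x$. By the second variation formula and the index lemma,

$$q_E(U)^2=\min\Big\{\int_0^1\big(|J'|^2+|\gamma'\wedge J|_S^2\big):J(0)=0,\ J(1)=U\Big\}.$$

The minimum is attained at a Jacobi field. Let $J$ and $Y$ be the minimizers for $U$ and $W$.

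Move $x$ along the geodesic with velocity $W$. The resulting variation of $\gamma$ has variation field $Y$. Extend $J$ by parallel transport in the direction of the variation. The integral is then an upper bound for the Hessian on the transported vector $U$, and the bound is exact at $x$. The two quantities therefore have the same derivative:

$$\nabla^3E(W,U,U)=2\int_0^1\Big(\langle\operatorname{Rm}(Y,\gamma')J,J'\rangle+S(Y'\wedge J,\gamma'\wedge J)\Big).$$

The absolute value of the integrand is at most $\sqrt k\,\big(|\gamma'\wedge Y|_S|J\wedge J'|+|Y'||J||\gamma'\wedge J|_S\big)$. The Cauchy–Schwarz inequality gives

$$|\nabla^3E(W,U,U)|\le2\sqrt k\,q_E(W)\Big(\int_0^1\big(|J\wedge J'|^2+|J|^2|\gamma'\wedge J|_S^2\big)\Big)^{1/2}. \tag{2.5}$$

Normalize $|U|=1$ and put $j=|J|$. The Jacobi equation gives $j'^2+jj''=|J'|^2+|\gamma'\wedge J|_S^2$, so the integrand in (2.5) equals $j^3j''$. In particular, $j$ is convex and increases from 0 to 1, and $h:=q_E(U)^2=j'(1)\ge1$.

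Chebyshev's inequality for the increasing functions $j^2$ and $j'$, with the probability measure $j'\,d\tau$, yields

$$\int_0^1j^2j'^2\ge\int_0^1j^2j'\cdot\int_0^1j'^2\ge\tfrac13 .$$

Hence $\int_0^1j^3j''=h-3\int_0^1j^2j'^2\le h-1\le h^2/4$. Substitution in (2.5) proves the inequality. Sharpness is shown at the end of Appendix B. □

Next we treat (1.2). For a tangent vector $U=(U_1,U_2)$ at a pair $(X,Y)$ of positive definite matrices, let $|U|_\infty$ be the larger of the operator norms of $X^{-1/2}U_1X^{-1/2}$ and $Y^{-1/2}U_2Y^{-1/2}$.

**Theorem 2.4.** *Let $A$ be an injective real or complex $N\times r$ matrix. Then*

$$F(X,Y):=-\sum_{i=1}^r\log\big(-\sigma_i(A^*XA,Y)\big)$$

*is a barrier with parameter $2r$ on $\{A^*XA\prec Y\}$. It satisfies (2.4) with $|\cdot|$ replaced by $2\sqrt r\,|\cdot|_\infty$.*

*Proof.* We first obtain (2.4) itself, with parameter $N$. For $N=r$ this is Theorem 2.2, so let $N>r$. After a congruence, $A^*XA$ is the leading block $X_{11}$. Put

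$$F_\delta(X,Y)=-\sum_{i=1}^N\log\big(-\sigma_i(X,\,Y\oplus\delta^{-1}I)\big),\qquad\delta>0.$$

The map $Y\mapsto Y\oplus\delta^{-1}I$ is an isometric monomial. By Theorem 2.2, $F_\delta$ is a barrier with parameter $N$ that satisfies (2.4). As $\delta\downarrow0$, its domain increases to $\{X_{11}\prec Y\}$, which is therefore geodesically convex.

The matrix $(Y^{-1}\oplus\delta I)X$ has $r$ eigenvalues tending to those of $Y^{-1}X_{11}$, and they are separated from the others. By the contour integral formula, their contribution to $F_\delta$ is analytic in $(\delta,X,Y)$ near $\delta=0$, where it equals $F$.

The other eigenvalues are $\delta/\zeta_i$, where the $\zeta_i$ are the eigenvalues of $X^{-1}(\delta Y\oplus I)$ that tend to those of $(X^{-1})_{22}$. Up to a constant they contribute

$$-\sum_i\log(1+\tau\log\zeta_i),\qquad \tau=1/\log(1/\delta).$$

This expression is analytic in $(\tau,\delta,X,Y)$ and vanishes at $\tau=0$. Thus all derivatives of $F_\delta$ converge to those of $F$, and the inequalities pass to the limit.

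It remains to remove $N$. After another congruence we may assume $X=I$. The quantities in (2.4), and $dF(U)$, are derivatives of order at most three at $a=b=0$ of

$$F\big(e^{aW_1/2}e^{bU_1}e^{aW_1/2},\,Y(a,b)\big),$$

where $Y(a,b)$ does not involve $U_1,W_1$. They depend on $U_1,W_1$ only through the matrices $A^*Z_1Z_2Z_3A$ with $Z_i\in\{I,U_1,W_1\}$.

These matrices do not change when $U_1,W_1$ are compressed to the sum of the ranges of $A$, $U_1A$ and $W_1A$. That space has dimension at most $3r$, so the compressed vector has squared length at most $(3r+r)|U|_\infty^2$, and likewise for $W$. For the parameter we may take $W=0$, which leaves dimension at most $2r$. □

From now on, $\beta:=(3C_0+1)^2/4$.

**Theorem 2.5.** *Let $F_1,\dots,F_m$ be barriers on subsets of $\Omega\times\mathbf R^n$. Suppose that each satisfies (2.4) with $|\cdot|$ replaced by $\Lambda|\cdot|$, where $\Lambda\ge1$. Put $B=\sum_lF_l$ and $E=\frac12d(x,x^0)^2$. Then*

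$$\Phi:=\beta\,(B+\Lambda^2E) \tag{2.6}$$

*is self-concordant on the intersection of their domains.*

*Proof.* Let $Q^2=\sum_lq_{F_l}^2+\Lambda^2q_E^2$. Then $q_{F_l}\le Q$ and $\Lambda|\cdot|\le\Lambda q_E\le Q$. Summing (2.4), with the Cauchy–Schwarz inequality for its last term, gives

$$|\nabla^3B(W,U,U)|\le3C_0\,Q(W)Q(U)^2 .$$

By Theorem 2.3, $\Lambda^2|\nabla^3E(W,U,U)|\le Q(W)Q(U)^2$. Since $q_\Phi=\sqrt\beta\,Q$ and $(3C_0+1)/\sqrt\beta=2$, the claim follows. □

Applied to $\Omega\times\Omega$, this gives the joint self-concordance stated in the abstract. For strongly convex functions of one point, no correction is needed.

**Corollary 2.6.** *Let $f(\xi)$ be smooth and symmetric with $\nabla^2f\succeq I$, and put $\Psi(x)=f(\log\lambda(x))$. If $f$ is self-concordant, then $\beta\Psi$ is self-concordant. If $\Psi$ is self-concordant, then so is $f$.*

*Proof.* Formula (B.3) gives $q_\Psi(U)\ge|U|$, so (2.4) proves the first claim. The second follows by restriction to the flat $\{\exp\sum\xi_ic_i\}$. □

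For a kernel function $\psi$, put $\phi(\xi)=\psi(e^\xi)$. The scalar conditions $\phi''\ge1$ and $|\phi'''|\le2(\phi'')^{3/2}$ thus make $\beta\operatorname{tr}\psi(x)$ self-concordant on every symmetric cone.

## 3. Spectral barrier-based IPMs for GCSCO

### 3.1. Framework of the method

For each constraint (1.1), we assume that a symmetric self-concordant barrier $f_l$ for $D_l$ is given, with parameter $\nu_l\ge1$. We let $F_l$ be its lift from Theorem 2.2, composed with $(M_l,M_l')$. For a constraint (1.2) of order $r_l$, we use Theorem 2.4 and put $\nu_l=2r_l$.

Let $U_l$ be the image of $U$ under the differential of $(M_l,M_l')$. Choose $\Lambda\ge1$ such that

$$|U_l|\le\Lambda|U|\ \text{ for type (1.1)},\qquad 2\sqrt{r_l}\,|U_l|_\infty\le\Lambda|U|\ \text{ for type (1.2)}.$$

Monomials have parallel differentials, so covariant differentiation commutes with composition by them. Hence Theorem 2.5 applies. Moreover, $B$ has parameter $\nu=\sum_l\nu_l$. Neither $\nu$ nor $\Lambda$ depends on the number of terms in a posynomial.

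We assume that $\nabla^2\Phi\succ0$ and that (P) has an optimal solution $p^*=(x^*,t^*)$ with $d(x^0,x^*)\le R$. Put

$$\vartheta:=\beta(\nu+\Lambda^2R^2),\qquad \Phi_\mu:=c/\mu+\Phi .$$

Since $\nabla^2c=0$, each $\Phi_\mu$ is self-concordant. We write $\|\cdot\|_p^*$ for the norm dual to $q_\Phi$, and $\delta(p;\mu)=\|d\Phi_\mu\|_p^*$. Figure 1 shows the short-step scheme of [11, 12], applied to $\Phi$.

```
Input:
   an accuracy parameter ε > 0;
   the update parameter θ = 1/(25√ϑ);
   a point p⁰ in 𝒟 and μ⁰ > 0 with δ(p⁰; μ⁰) ≤ 1/9.
begin
   p := p⁰;  μ := μ⁰;
   while 2ϑμ > ε do
   begin
      μ := (1 − θ)μ;
      solve ∇²Φ(p) v = −dΦ_μ(p);
      p := Exp_p(v);
   end
end
```

**Figure 1.** Geodesic path-following method for GCSCO

### 3.2. Analysis of the method

The function $\Phi$ need not have a finite parameter, because $E$ is unbounded. The next lemma supplies the required bounds near the central path.

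**Lemma 3.1.** *If $\delta(p;\mu)\le1/9$, then $\|dc\|_p^*\le3\sqrt\vartheta\,\mu$ and $c(p)-c(p^*)\le2\vartheta\mu$.*

*Proof.* By (2.3), $\Phi_\mu$ has a minimizer $\hat p=(\hat x,\hat t)=\operatorname{Exp}_pv$ with $q_\Phi(v)\le1/8$.

Join $\hat p$ to any $p'\in\mathcal D$ by a geodesic on $[0,1]$, and let $b$ be the restriction of $B$ to it. From $b'^2\le\nu b''$ we get $b'(0)\le\nu$. Indeed, if $b'(0)>0$, then $(-1/b')'\ge1/\nu$ on $[0,1]$. Stationarity at $\hat p$ and convexity of $E$ now give

$$0\le\frac{c(p')-c(\hat p)}{\mu}+\beta\nu+\beta\Lambda^2\big(E(p')-E(\hat p)\big).$$

Letting $p'\to p^*$, we obtain

$$\frac{c(\hat p)-c(p^*)}{\mu}+\tfrac12\beta\Lambda^2d(\hat x,x^0)^2\le\vartheta . \tag{3.1}$$

Both terms on the left are nonnegative. Also, $\sqrt\beta\,\Lambda\,d(x,\hat x)\le q_\Phi(v)\le1/8$. Since $|dE(U)|\le d(x,x^0)|U|$, it follows that

$$\|d\Phi\|_p^*\le\sqrt{\beta\nu}+\sqrt\beta\,\Lambda\,d(x,x^0)\le(1+\sqrt2)\sqrt\vartheta+\tfrac18 .$$

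Thus $\|dc\|_p^*/\mu\le\|d\Phi\|_p^*+\frac19\le3\sqrt\vartheta$. Finally, $c(p)-c(\hat p)=-dc(v)\le\frac38\sqrt\vartheta\,\mu$, and (3.1) gives the second claim. □

**Lemma 3.2.** *Every iteration preserves $p\in\mathcal D$ and $\delta(p;\mu)\le1/9$.*

*Proof.* By Lemma 3.1,

$$\delta(p;(1-\theta)\mu)\le\frac19+\frac{\theta}{1-\theta}\,3\sqrt\vartheta\le\frac19+\frac18<\frac14 .$$

By Lemma 2.1, the Newton step stays in $\mathcal D$ and reduces this quantity to at most $1/9$. □

### 3.3. Complexity of the method

The two lemmas give the following bound.

**Theorem 3.3.** *Under the assumptions of Section 3.1, let $\delta(p^0;\mu^0)\le1/9$ and $\varepsilon<2\vartheta\mu^0$. The algorithm returns $p\in\mathcal D$ with $c(p)-c(p^*)\le\varepsilon$ after at most*

$$\Big\lceil25\sqrt\vartheta\,\log\frac{2\vartheta\mu^0}{\varepsilon}\Big\rceil$$

*Newton steps. Here $\sqrt\vartheta=O(\sqrt\nu+\Lambda R)$.*

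For problems built from distances, a starting point can be written down. Partition $\{1,\dots,m\}$ into nonempty sets $I_1,\dots,I_n$, let $N_l$ be permutation-invariant norms, and consider

$$\min_{x\in\Omega}\ \rho(x):=\sum_{h=1}^n\max_{l\in I_h}N_l\big(\sigma(M_l(x),M_l'(x))\big). \tag{3.2}$$

Let $f_l$ be a symmetric, $\nu_l$-logarithmically homogeneous self-concordant barrier for the cone $\{(\xi,\tau):N_l(\xi)<\tau\}$, and assume that it is even in $\xi$. In rank $r$ one may use:

- $-\log(\tau^2-\|\xi\|_2^2)$ for the Riemannian distance, with $\nu_l=2$;
- $-\sum_i\log(\tau^2-\xi_i^2)$ for Thompson's distance, with $\nu_l=2r$;
- for an arbitrary norm, a suitable absolute multiple of the logarithm of the cone's characteristic function, with $\nu_l=O(r)$ [8, 12].

**Theorem 3.4.** *Let $x^0$ be any point within distance $R$ of a minimizer of (3.2). Then an $\varepsilon$-minimizer is obtained from $x^0$ in*

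$$O\Big((\sqrt\nu+\Lambda R)\log\Big(2+\frac{(\nu+\Lambda^2R^2)\rho(x^0)}{\varepsilon}\Big)\Big)$$

*Newton steps.*

*Proof.* We may assume $\rho(x^0)>0$. Write (3.2) as (P), with $c=\sum_ht_h$ and the constraints $N_l(\sigma(M_l(x),M_l'(x)))<t_h$ for $l\in I_h$. The Hessian of $\Phi$ is positive definite, since $q_E$ controls the $x$-component and $\partial_\tau^2f_l>0$. Set

$$\mu^0=18\rho(x^0),\qquad t_h^0=\beta\mu^0\sum_{l\in I_h}\nu_l .$$

Fix $l\in I_h$, and put $\xi=\sigma(M_l(x^0),M_l'(x^0))$ and $\tau=t_h^0$. Evenness and homogeneity give $\nabla f_l(0,\tau)=(0,-\nu_l/\tau)$.

Every vector $w$ of the closed cone satisfies $q_{f_l}(w)\le-df_l(w)$ [12]. Applying this to $w=(\pm\xi,N_l(\xi))$ shows that the local norm of $(\xi,0)$ at $(0,\tau)$ is at most $\ell_l:=\nu_lN_l(\xi)/\tau$. Moreover,

$$\sum_l\ell_l\le\frac{\rho(x^0)}{\beta\mu^0}=\frac1{18\beta}.$$

By Lemma 2.1(ii), the dual local norm of $\nabla f_l(\xi,\tau)-\nabla f_l(0,\tau)$ at $(\xi,\tau)$ is at most $\ell_l/(1-\ell_l)^2\le2\ell_l$. Formula (B.3), with continuity at repeated eigenvalues, then gives

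$$\big|dF_l(U)+\nu_l\,dt_h(U)/t_h^0\big|\le2\ell_l\,q_{F_l}(U).$$

Since $dE=0$ at $x^0$, the covector $d\Phi_{\mu^0}$ is $\beta$ times the sum of the covectors on the left. Hence $\delta(p^0;\mu^0)\le2\sqrt\beta\sum_l\ell_l\le1/9$, and Theorem 3.3 applies. □

**Corollary 3.5.** *Let $y_1,\dots,y_m\in\Omega$ have diameter $R$, and let $0<\varepsilon\le1$. Each of the functions $\sum_ld(x,y_l)$ and $\max_ld(x,y_l)$ is minimized to accuracy $\varepsilon$ in*

$$O\Big((\sqrt m+R)\log\frac{m(2+R)}{\varepsilon}\Big)$$

*Newton steps. The implied constant does not depend on the cone.*

*Proof.* Take $x^0=y_1$, $\Lambda=1$ and $\nu=2m$. Projection onto the closed ball of radius $R$ about $y_1$ increases none of the distances to the $y_l$. That ball therefore contains a minimizer. Also, $\rho(x^0)\le mR$. □

The other rows of Table 1 follow from Theorem 3.4 by taking $\Omega$ to be a product with one factor for each unknown point.

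## 4. Conclusions and remarks

Self-concordance passes from the logarithms of generalized eigenvalues to pairs of points of a symmetric cone. The cost is an absolute constant and one squared distance for the whole problem. This supplies barriers for invariant Finsler distances and matrix posynomial inequalities, with an iteration bound that is additive in $\sqrt\nu$ and $\Lambda R$.

The bounds count Newton steps in exact arithmetic and assume access to the first two derivatives of the $f_l$. Outside the class (3.2), they assume a start near the central path. The constant $C_0$ has not been optimized. Our method is a primal short-step method, and we do not know whether (P) admits primal-dual large-update methods of the kind studied in [18].

## Appendix A. Some technical lemmas

As in the Euclidean calculus of spectral functions [3, 13], the quantities to be controlled are divided differences of the gradient. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

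Let $f$ be symmetric and self-concordant with positive definite Hessian. Fix $p=(\xi,t)$ with distinct $\xi_i$. Put $H=\nabla^2f(p)$ and $\|h\|^2=h^THh$, and let $\|\cdot\|_*$ be the dual norm. For $i\ne j$, let $\eta_{ij}$ be the $i$th unit vector minus the $j$th. Dropping the indices, we define

$$s=\eta^Tp,\qquad g=\eta^T\nabla f(p),\qquad a=g/s,\qquad \omega=gs .$$

**Lemma A.1.** *One has $a>0$,*

$$\|H\eta-a\eta\|_*\le14|g|,\qquad\text{and}\qquad \|\eta\|_*\lesssim|s|+a^{-1/2}.$$

*Proof.* Exchanging $\xi_i$ and $\xi_j$ gives the point $p'=p-s\eta$, with gradient $\nabla f(p)-g\eta$. Put $\ell=\|s\eta\|$. Lemma 2.1(i) gives $2\omega\ge\ell^2/(1+\ell)$, so $a>0$. The first estimate is equivalent to $\|sH\eta-g\eta\|_*\le14\omega$.

If $\ell\le1/2$, integrating Lemma 2.1(ii) bounds the left-hand side by $\ell^2/(1-\ell)\le6\omega$.

Let $\ell>1/2$. Then $\|sH\eta\|_*=\ell\le6\omega$, so it suffices to prove $\|\eta\|_*\le8|s|$. If this failed, the hyperplane $\xi_i=\xi_j$ would contain a point $\bar p$ with $\|\bar p-p\|<1/8$. In the local norm at $\bar p$, the vector $p-\bar p$ would have length at most $1/7$. By symmetry, so would $p'-\bar p$. Then $\ell\le\frac87\cdot\frac27<\frac12$, a contradiction.

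Finally, pairing $H\eta-a\eta$ with $H^{-1}\eta$ gives $\big|2-a\|\eta\|_*^2\big|\le14a|s|\,\|\eta\|_*$. This implies the second estimate. □

For distinct $i,j,k$, label the ordered pairs $(j,k),(k,i),(i,j)$ by $1,2,3$. Then $\sum\eta_l=0$ and $\sum s_l=\sum g_l=0$. Put $G=\max_l|g_l|$.

**Lemma A.2.** *One has $|a_1-a_2|\le28|s_3|\sqrt{a_1a_2a_3}$. Consequently,*

$$\max(a_1,a_2)\lesssim\sqrt{a_1a_2}\,(1+\sqrt{\omega_3}). \tag{A.1}$$

*Both statements hold for every permutation of the labels.*

*Proof.* Sum the vectors $H\eta_l-a_l\eta_l$, first as they are and then divided by $a_l$. Lemma A.1 gives

$$\Big\|\sum_la_l\eta_l\Big\|_*\le28G,\qquad\Big\|\sum_l\eta_l/a_l\Big\|\le28\max_l|s_l| .$$

Since $g_l$ and $s_l$ have the same sign, the two maxima occur at the same label. Pair the two vectors, using $\eta_l^T\eta_l=2$ and $\eta_l^T\eta_{l'}=-1$ for $l\ne l'$. We obtain

$$\sum_{l<l'}\frac{(a_l-a_{l'})^2}{a_la_{l'}}\le28^2\max_l\omega_l .$$

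The relations $\sum s_l=\sum a_ls_l=0$ imply

$$\frac{a_1-a_2}{s_3}=\frac{a_2-a_3}{s_1}=\frac{a_3-a_1}{s_2}=:\zeta .$$

The sum above therefore equals $\zeta^2(\omega_1+\omega_2+\omega_3)/(a_1a_2a_3)$, and so $\zeta^2\le28^2a_1a_2a_3$. For (A.1), use $\max(a_1,a_2)\le\sqrt{a_1a_2}+|a_1-a_2|$. □

Curvature enters through the quantities

$$\kappa^-=\tfrac14\coth\tfrac s4,\qquad\kappa^+=\tfrac14\tanh\tfrac s4,\qquad b^\pm=g\kappa^\pm>0 .$$

They satisfy $\kappa^-\kappa^+=\frac1{16}$ and $|\kappa^+|\le\frac14\le|\kappa^-|$. In addition,

$$0\le b^--a\le b^+,\qquad b^-\asymp a(1+|s|),\qquad|\kappa^+|\asymp\frac{|s|}{1+|s|},\qquad b^+\asymp\frac{\omega}{1+|s|}. \tag{A.2}$$

The first relation amounts to $1\le\theta\coth\theta\le1+\theta\tanh\theta$, with $\theta=s/4$.

**Lemma A.3.** *For either sign and every $h$, both $|Db^\pm[h]|$ and $|\kappa^\pm(\eta^THh-b^\pm\eta^Th)|$ are*

$$\lesssim\big(b^\pm+\sqrt{b^\pm}\big)\|h\|+b^\pm|\eta^Th| .$$

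*Proof.* Since $Da[h]=(\eta^THh-a\eta^Th)/s$, Lemma A.1 gives

$$|Da[h]|\le14a\|h\|,\qquad|\kappa^\pm(\eta^THh-a\eta^Th)|\le14b^\pm\|h\|.$$

For the minus sign, write $b^-=a\theta\coth\theta$. The claims follow from $|(\theta\coth\theta)'|\le1$, $a\le b^-$, and

$$|\kappa^-|(b^--a)\le|\kappa^-|b^+=|g|/16\le b^-/4.$$

For the plus sign, write $b^+=a\theta\tanh\theta$ and use $|(\theta\tanh\theta)'|\le8|\kappa^+|$. In both claims it remains to bound $a|\kappa^+||\eta^Th|$. By Lemma A.1 and $|\kappa^+|\le|s|$,

$$a|\kappa^+||\eta^Th|\lesssim a|\kappa^+|\big(|s|+a^{-1/2}\big)\|h\|\le\big(b^++\sqrt{b^+}\big)\|h\|.\qquad\square$$

**Lemma A.4.** *Give the labels $1,2,3$ signs, an odd number of which are minus. Let $\kappa_l,b_l$ be the corresponding quantities. Then*

$$|\kappa_3(b_2-b_1)|\lesssim\Gamma:=\sqrt{b_1b_2b_3}+\sqrt{b_1b_2}+\sqrt{b_2b_3}+\sqrt{b_3b_1}.$$

*Proof.* Put $\tau_3=\kappa_3(b_2-b_1)$, and define $\tau_1,\tau_2$ cyclically. For both sign patterns, the hyperbolic addition formulas give

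$$\kappa_1\kappa_2+\kappa_2\kappa_3+\kappa_3\kappa_1=-\tfrac1{16}.$$

Hence $\tau_3-\tau_1=-g_2/16$, and cyclically. It therefore suffices to bound $G$ and any one $|\tau_l|$ by a multiple of $\Gamma$, and we may relabel freely.

At least two of the $|g_l|$ are at least $G/2$. Thus $G\lesssim\Gamma$ whenever all $|\kappa_l|\gtrsim1$.

**Case 1: three minus signs.** Here $G\lesssim\Gamma$. Let $|s_3|$ be the largest gap. Then $|\kappa_3|b_l^+\le|g_l|/16$ for $l=1,2$. By (A.2) and Lemma A.2,

$$|\tau_3|\le|\kappa_3||a_2-a_1|+G/8\lesssim(1+|s_3|)\sqrt{a_1a_2a_3}+G.$$

Since $1+|s_3|\le(1+|s_1|)(1+|s_2|)$, the first term is $\lesssim\sqrt{b_1b_2b_3}$.

**Case 2: one minus sign.** Let it belong to label 3, and let $|s_1|\ge|s_2|$. By (A.2), $|\tau_1|\le|\kappa_1|a_3+G/8$. By (A.1),

$$|\kappa_1|a_3\lesssim\frac{|s_1|}{1+|s_1|}\sqrt{a_1a_3}\,(1+\sqrt{\omega_2})\lesssim\sqrt{b_1b_3}\,(1+\sqrt{b_2})\le\Gamma .$$

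It remains to bound $G$. If $|s_2|\ge1$, then all $|\kappa_l|\gtrsim1$. Otherwise $\omega_2\asymp b_2$ and $1+|s_1|\le2(1+|s_3|)$, so that $a_1a_3s_1^2\lesssim b_1b_3$. Using $|s_3|\le2|s_1|$ and (A.1), we get

$$G\le|g_1|+|g_3|\lesssim|s_1|\max(a_1,a_3)\lesssim\sqrt{b_1b_3}\,(1+\sqrt{b_2})\le\Gamma.\qquad\square$$

## Appendix B. Proof of Theorem 2.2

**Step 1: Reductions.** After multiplication by a symmetric cutoff, $f$ is a smooth function of $t$ and the power sums of $\xi$, by Schwarz's theorem [15]. The power sums of $\sigma(x,y)$ are smooth, so $F$ is smooth. By continuity, it suffices to prove the inequalities where the entries of $\xi=\sigma(x,y)$ are distinct.

Adding a small multiple of the squared Euclidean norm preserves symmetry and self-concordance. In proving (2.4) we may therefore assume $\nabla^2f\succ0$ and pass to the limit afterwards.

After an automorphism of the cone,

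$$x=Te,\qquad y=T^{-1}e,\qquad T=\exp\Big(\tfrac12L\big(\textstyle\sum_i\xi_ic_i\big)\Big).$$

Write a tangent vector as $U=(Tu,T^{-1}v,\dot t)$, and put

$$u^\pm=u\pm v,\qquad \bar u=(u_1^-,\dots,u_r^-,\dot t).$$

Then $|U|^2=\frac12(|u^-|^2+|u^+|^2)$. We use the same notation for $W$. A vector is called *diagonal* if all its off-diagonal Peirce components vanish.

**Step 2: Killing fields.** Fix $z\in\mathcal V_{ij}$, and let $K$ be the derivation $2[L(c_i),L(z)]$. The Peirce rules give

$$Ku=\tfrac12\langle z,u_{ij}\rangle(c_i-c_j)-\tfrac12(u_i-u_j)z+\sum_{k\ne i,j}(z\circ u_{jk}-z\circ u_{ik}). \tag{B.1}$$

Thus $L(z)+K$ maps $\mathcal V_{jk}$ into $\mathcal V_{ik}$ for every $k$, and annihilates the other Peirce spaces. The operator $L(z)-K$ does the same with $i$ and $j$ exchanged. Since $T$ acts on $\mathcal V_{kl}$ as $e^{(\xi_k+\xi_l)/4}$, we obtain, with $\theta=s_{ij}/4$,

$$T^{-1}KT=\cosh\theta\,K-\sinh\theta\,L(z),\qquad T^{-1}L(z)T=\cosh\theta\,L(z)-\sinh\theta\,K .$$

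Replacing $T$ by $T^{-1}$ changes the sign of $\theta$. By (2.1), for any derivation $K'$, the linear vector field $L(w)+K'$ has value $w$ and covariant derivative $K'$ at $e$.

Let $Z^-$ and $Z^+$ be the vector fields generated by $-K/(2\sinh\theta)$ and $L(z)/(2\cosh\theta)$, acting simultaneously on $x$ and $y$. Their flows are isometries that preserve $F$. At our point, $Z^-$ has components $(w^-,w^+)=(z,0)$, and $Z^+$ has components $(0,z)$. In the same components,

$$\nabla_UZ^-=-2\kappa_{ij}^-\,(Ku^-,Ku^+),\qquad\nabla_UZ^+=-2\kappa_{ij}^+\,(Ku^+,Ku^-). \tag{B.2}$$

**Step 3: The first two derivatives.** For $Z=Z^\pm$, invariance of $F$, $dF$ and $\nabla^2F$ gives

$$dF(Z)=0,\qquad\nabla^2F(Z,U)=-dF(\nabla_UZ),\qquad\nabla^3F(Z,U,U)=-2\nabla^2F(\nabla_UZ,U).$$

Along a geodesic with diagonal velocity $W$, the point $(\xi,t)$ moves on a straight line with velocity $\bar w$. Combining this with (B.1) and (B.2), we find

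$$dF(U)=\nabla f^T\bar u,\qquad \nabla^2F(U,U)=\bar u^TH\bar u+\sum_{i<j}\big(b_{ij}^-|u_{ij}^-|^2+b_{ij}^+|u_{ij}^+|^2\big). \tag{B.3}$$

These identities also hold for singular $H$, with $b_{ij}^\pm\ge0$. They prove that $\nabla^2F\succeq0$ and that $F$ inherits the parameter of $f$.

**Step 4: The third derivative.** Let $W$ be diagonal. Its geodesic consists of pairs $(\exp w_1,\exp w_2)$ with $w_1,w_2$ diagonal. The frame $(e^{L(w_1)},e^{L(w_2)})$ is parallel along it, and by invariance (B.3) holds in this frame. Hence

$$\nabla^3F(W,U,U)=D^3f[\bar w,\bar u,\bar u]+\sum_{i<j}\sum_{\pi=\pm}Db_{ij}^\pi[\bar w]\,|u_{ij}^\pi|^2. \tag{B.4}$$

Now let the only nonzero component of $W$ be $w^\pi_{ij}=z$, where $\pi\in\{-,+\}$. Then $W=Z^\pi$ at our point. Substituting (B.1)–(B.3) in the third invariance identity gives

$$\begin{aligned}\nabla^3F(W,U,U)={}&2\kappa_{ij}^\pi\big(\eta_{ij}^TH\bar u-b_{ij}^\pi\,\eta_{ij}^T\bar u\big)\langle z,u_{ij}^\pi\rangle\\&-2\kappa_{ij}^\pi b_{ij}^{-\pi}\,(u_i^+-u_j^+)\,\langle z,u_{ij}^{-\pi}\rangle\\&+4\sum_{k\ne i,j}\ \sum_{\pi'\pi''=-\pi}\kappa_{ij}^\pi\big(b_{ik}^{\pi'}-b_{jk}^{\pi''}\big)\big\langle z,\,u_{ik}^{\pi'}\circ u_{jk}^{\pi''}\big\rangle .\end{aligned} \tag{B.5}$$

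For general $W$, the third derivative is the sum of (B.4) and the expressions (B.5), over all $i<j$ and both signs.

**Step 5: The estimate.** Write $q=q_F$ and

$$\Sigma=q(W)q(U)^2+|W|q(U)^2+q(W)q(U)|U|.$$

We have $\|\bar u\|\le q(U)$ and $|u_i^\pm-u_j^\pm|\le2|U|$, and likewise for $W$.

The first term of (B.4) is at most $2q(W)q(U)^2$ in absolute value. By Lemma A.3 and the Cauchy–Schwarz inequality, the rest of (B.4) is

$$\lesssim\sum_{i<j,\ \pi}\Big(\big(b_{ij}^\pi+\sqrt{b_{ij}^\pi}\big)q(W)+b_{ij}^\pi|W|\Big)|u_{ij}^\pi|^2\lesssim\Sigma .$$

In the same way, the first lines of (B.5) contribute

$$\lesssim\sum_{i<j,\ \pi}\Big(\big(b_{ij}^\pi+\sqrt{b_{ij}^\pi}\big)q(U)+b_{ij}^\pi|U|\Big)|w_{ij}^\pi||u_{ij}^\pi|\lesssim\Sigma .$$

Since $|\kappa^\pi|b^{-\pi}=\frac14\sqrt{b^-b^+}$, the second lines contribute $\lesssim q(W)q(U)|U|$.

In the third lines, the three signs have product $-1$, so Lemma A.4 bounds each coefficient by a multiple of $\Gamma$. For each sign pattern and each of the four terms of $\Gamma$, we obtain a sum of the form

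$$\sum_{i,j,k}X_{ij}Y_{ik}Y'_{jk}\le\|X\|_F\|Y\|_F\|Y'\|_F ,$$

where $\|\cdot\|_F$ is the Frobenius norm. The entries of these matrices are $|w_{ij}^\pi|$, $|u_{ik}^{\pi'}|$ and $|u_{jk}^{\pi''}|$, and at least two of the three carry their weight $\sqrt b$. By (B.3), a weighted matrix has norm $\lesssim q(W)$ or $\lesssim q(U)$. An unweighted one has norm $\lesssim|W|$ or $\lesssim|U|$. Each sum is therefore $\lesssim\Sigma$, which proves (2.4).

**Step 6: The domain.** The domain $\mathcal G$ of $F$ is open, and $F\to+\infty$ at its boundary.

It is also connected. By symmetry and convexity of the domain of $f$, we can move $\xi$ linearly to the vector whose entries equal its mean. This joins every point of $\mathcal G$ to the connected set

$$\{(e^\tau y,y,t):y\in\Omega,\ (\tau,\dots,\tau,t)\in\operatorname{dom}f\}.$$

Consider the pairs of points of $\mathcal G$ whose connecting geodesic lies in $\mathcal G$. They form a nonempty open subset of $\mathcal G\times\mathcal G$. This subset is also closed, because on such a geodesic $F$ is bounded by its values at the endpoints, and the sublevel sets of $F$ are closed. Hence $\mathcal G$ is geodesically convex. □

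**Sharpness.** Suppose that $\mathcal K$ is not polyhedral, so that some $\mathcal V_{ij}$ contains a unit vector $z$. Take $f=\frac12\|\xi\|_2^2$.

For Theorem 2.3, keep $y$ fixed, so that $u^\pm=u$ and $w^\pm=w$. Choose $w=z$ and $u=\frac{\sqrt s}2(c_i-c_j)+z$, and let $s=s_{ij}\to+\infty$. Then $\kappa^\pm\to\frac14$ and $b^\pm\sim s/4$. Formulas (B.3) and (B.5) give

$$q(W)^2\sim s/2,\qquad q(U)^2\sim s,\qquad\nabla^3F(W,U,U)\sim-s^{3/2}/2 .$$

The ratio $|\nabla^3F(W,U,U)|/(q(W)q(U)^2)$ tends to $1/\sqrt2$. By homogeneity of $\Omega$, the constant 16 is optimal for every base point.

Finally, the Riemannian lengths cannot all be removed from (2.4). Adding a multiple of $c_i-c_j$ to $u^+$ leaves $q(U)$ unchanged, while it makes the second line of (B.5) arbitrarily large when $u_{ij}^{-\pi}=z$. Thus no positive multiple of $d(x,y)^2$ is by itself jointly self-concordant.
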